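\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\def\cX{\mathcal X}\def\cF{\mathcal F}\def\cE{\mathcal E}\def\cH{\mathcal H}
\def\T{\mathbb T}\def\M{\mathfrak M}\def\eps{\varepsilon}\def\nA{n_{\mathcal A}}

\title{\bf Limits of Transfer Learning for Kernel-based Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kernel methods can borrow strength from related studies when the functions to be learned are close in the norm of a reproducing kernel Hilbert space. For regression, Wang, Wang, He and Feng bounded the error by two terms: the one-task rate at the pooled sample size, and the cost of learning the contrast between target and source. They proposed kernel support vector machines as a next case. We show that in classification no algorithm attains a bound of this form in general, and we determine what replaces it. For Sobolev kernels, uniform covariates and classes separated by a regular boundary, we find the minimax risk up to constants, for any number of sources of possibly unequal sizes. Each of the two terms can grow by a polynomial factor. First, the usable smoothness of the contrast is capped at one derivative less than that of the decision functions, even with unlimited source data and a known constant contrast. Second, small sources count for less than their total size, with an explicit discount.
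\end{abstract}

\section{Introduction}
A common way to relate a target task to $m$ source tasks is to assume that the contrasts $f_0-f_k$ between their underlying functions have norm at most $h$ in a reproducing kernel Hilbert space (RKHS). \citet{wang} studied regression under this assumption. With $n_0$ target and $\nA$ source observations, their two-step kernel ridge estimator has $L_2$ error of order at most
\begin{equation}\label{reg}
\underbrace{(\nA+n_0)^{-\frac r{2r+\alpha}}}_{\text{transferring error}}
+\underbrace{h^{\frac\alpha{1+\alpha}}n_0^{-\frac1{2+2\alpha}}}_{\text{debiasing error}},
\end{equation}
up to a factor logarithmic in $m$. Here $r\in[1/2,1]$ measures smoothness and $\alpha$ measures the capacity of the kernel. The first term is the error we would make if all observations came from the target. The second is the error of learning the contrast when a source function is handed to us. In their conclusion, the authors raise the corresponding problem for kernel support vector machines (SVMs).

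We study that problem in a setting that looks favourable to transfer. The labels of task $k$ are the signs of $f_k$, the covariates are uniform, and each $f_k$ crosses zero with slope bounded below. Even here, both parts of the above reading of \eqref{reg} fail, for SVMs and for every other method.

\subsection{Our contributions}
\begin{itemize}
\item \textit{Loss of a derivative:} Let the functions have Sobolev smoothness $s$ and let the RKHS have order $t$. A learner who is given a source function benefits from the full order $t$. A learner who is given unlimited source \emph{data} benefits only from the order $\min\{t,s-1\}$. In particular, when $h$ is constant the sources do not improve the rate at all, however smooth the contrasts are.
\item \textit{Discounting of small sources:} The transferring error depends on how the source observations are divided among the sources. We identify the effective sample size that replaces $\nA+n_0$.
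\item \textit{Sharpness:} A three-step procedure matches the lower bounds. There are no logarithmic gaps, and the constants do not depend on $m$, $h$ or the sample sizes. For one source, the rate is unchanged by bounded label noise and an unknown covariate density.
\end{itemize}

\subsection{Related works}
Besides \citet{wang}, transfer through a small or smooth contrast in nonparametric regression is studied by \citet{du}, \citet{caipu} and \citet{lin24,lin25}. A recurring conclusion there is that a smoother contrast gives a faster rate. Theorem~\ref{lower} shows where this stops when only signs are observed.

For classification, \citet{caiwei} and \citet{reeve} obtain minimax rates by relating the conditional class probabilities of the tasks, and \citet{hk} treat many sources that share an optimal classifier. Two papers are closest to the SVM question. \citet{ning} calibrate a source SVM through a finite-dimensional transformation of the decision rule. \citet{chen} analyse weighted SVMs and obtain a minimax rate of parametric form on a tilted-boundary class. To our knowledge, the minimax rate under RKHS similarity of the decision functions, and the two effects above, are new.

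Several of our tools are classical. The one-task problem is boundary estimation \citep{kt,mt}, and correcting a pilot boundary with a second sample is how the area of a set is estimated in that literature. Our first step resembles the multi-task SVM of \citet{ep}, and our last is the debiasing step of \citet{wang}. The loss of a derivative under composition is familiar in analysis \citep{ikt}. Variation between subjects also acts as noise in sparse functional data \citep{caiyuan}.

\subsection{Paper organization}
Section~\ref{prelim} sets up the model, Section~\ref{method} gives the procedure, and Section~\ref{theory} states the results. Section~\ref{concl} discusses their scope. All proofs are in the Supplemental Material that follows it.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Let $p\ge1$, $d=p+1$ and $\T=\mathbb R/\mathbb Z$. Points of $\cX=\T^p\times[-1,1]$ are written $x=(u,z)$, and $\rho$ is the uniform distribution on $\cX$. We write $H^q$ for the $L_2$-Sobolev space of real order $q$, and set $\sgn0=-1$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and on the objects $s,t,R,K$ introduced below.

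\subsection{Reproducing kernel}
The RKHS $\cH_K$ is $H^t(\cX)$, $t>d/2$, with an equivalent norm $\|\cdot\|_K$. A Mat\'ern kernel periodized in $u$ is an example. There is a constant $\kappa$ with $\|\cdot\|_\infty\le\kappa\|\cdot\|_K$.

\subsection{Multi-source, target model and similarity measure}
Fix $s>d/2+1$ and $R>\|z\|_{H^s}$, where $z$ denotes the last coordinate function. The decision functions belong to the convex set
\[
\cF=\big\{f:\ \|f\|_{H^s}\le R,\ \ \partial_zf\ge\tfrac12,\ \ f(\cdot,-\tfrac12)\le0\le f(\cdot,\tfrac12)\big\}.
\]
Since $H^s\subset C^1$, this set contains an $H^s$-neighbourhood of $z$. The zero set of $f\in\cF$ is the graph of a function $b_f:\T^p\to[-\frac12,\frac12]$, and these boundaries are uniformly Lipschitz. For $m\ge1$ and $0<h\le1$, let
\[
\Theta_h=\big\{(f_0,\dots,f_m)\in\cF^{m+1}:\ \|f_0-f_k\|_K\le h\text{ for all }k\big\}.
\]
Thus all sources are known to be $h$-transferable in the sense of \citet{wang}. Their parameters correspond to $\alpha=d/(2t)$ and, up to boundary conditions, $r=s/(2t)$. We also allow $t>s$, so the contrasts may be smoother than the functions.

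Task $k\in\{0,\dots,m\}$ supplies $n_k\ge3$ pairs $(x,y)$ with $x\sim\rho$ and $y=\sgn f_k(x)$. All pairs are independent. Write $\nA=\sum_{k\ge1}n_k$ and $b_k=b_{f_k}$. The error of a classifier $g$ and the minimax risk are
\[
\cE(g)=\rho\{g\ne\sgn f_0\},\qquad \M=\inf_{\widehat g}\sup_{\Theta_h}E\,\cE(\widehat g).
\]
Let $\M^{\rm or}$ be the minimax risk of an oracle that is also given the functions $f_1,\dots,f_m$.

\section{Transfer Learning for Kernel Classification}\label{method}
\subsection{Rates and tuning parameters}
Restricting a Sobolev function to a hypersurface costs half a derivative, so we put
\[
\sigma=s-\tfrac12,\qquad \nu=t-\tfrac12,\qquad \tau=\min\{\nu,\sigma-1\}.
\]
The target-only rate is $\eps_0=n_0^{-\sigma/(\sigma+p)}$. For $q>0$, define
\[
a_q(n)=\max\{1,nh\}^{-\frac1{q+p}},\qquad
\psi_q(n)=h\,a_q(n)^q=\min\big\{h,\ h^{\frac p{q+p}}n^{-\frac q{q+p}}\big\}.
\]
The quantity $\psi_q(n)$ is the cost of learning, from $n$ labels, a displacement of the boundary that has size $h$ and smoothness $q$. It is nonincreasing in $q$, and
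\begin{equation}\label{bal}
n\,\psi_q(n)\,a_q(n)^p=\min\{nh,1\}.
\end{equation}
Define the \emph{effective sample size} at accuracy $\eps$, and the number $\eps_*$, by
\begin{equation}\label{eff}
N(\eps)=n_0+\sum_{k=1}^m n_k\min\Big\{1,\frac{\eps}{\psi_\nu(n_k)}\Big\},
\qquad \eps_*=N(\eps_*)^{-\frac\sigma{\sigma+p}}.
\end{equation}
Since $N$ is continuous and nondecreasing, $\eps_*$ exists and is unique. Clearly $\eps_*\le\eps_0$.

Lemma~\ref{geom} gives a constant $C_0$ such that $\|b_f\|_{H^\sigma}\le C_0$ and $\|b_f-b_{f'}\|_{H^\tau}\le C_0\|f-f'\|_K$ on $\cF$. For $q>p/2$ and $0<a\le1$, the unit ball of $H^q(\T^p)$ has a sup-norm $a^q$-net with at most $\exp(Ca^{-p})$ elements \citep{bs}. We can therefore fix two sup-norm nets:
\begin{itemize}
\item a $Cn^{-\sigma/(\sigma+p)}$-net $\mathcal B_n$ of $\{b_f:f\in\cF\}$, contained in that set, with $\log|\mathcal B_n|\le Cn^{p/(\sigma+p)}$;
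\item a $C\psi_\tau(n_0)$-net $\mathcal D$ of the $H^\tau$-ball of radius $C_0h$, with $\log|\mathcal D|\le Cn_0\psi_\tau(n_0)$. If $n_0h\le1$ we take $\mathcal D=\{0\}$.
\end{itemize}

\subsection{Three-step transfer learning}\label{alg}
If $\psi_\tau(n_0)>\eps_0$, discard the sources and return the rule $\sgn(z-b(u))$, $b\in\mathcal B_{n_0}$, with the fewest target errors. Otherwise set, for $0\le k\le m$,
\[
\eps=\max\{\eps_*,\psi_\tau(n_0)\},\quad a=\eps^{1/\sigma},\quad
\eta_k=\max\{\eps,\psi_\nu(n_k)\},\quad \omega_k=\eps/\eta_k.
\]
Then $\omega_0=1$ and $N:=N(\eps)=\sum_{k\ge0}n_k\omega_k$. Take three disjoint parts $S_{k1},S_{k2},S_{k3}$ of sample $k$, each of size $\bar n_k=\lfloor n_k/3\rfloor\ge n_k/5$. Let $\Pi$ be the projection of $L_2(\T^p)$ onto the Fourier frequencies $j$ with $|j|_\infty\le1/a$, and let $\Pi(\cdot,\cdot)$ be its kernel.

\begin{enumerate}
\item \textbf{Separating step.} Minimize $\sum_k\|\widetilde f_k\|_{H^s}^2$ over $(\widetilde f_0,\dots,\widetilde f_m)\in\Theta_h$, subject to $y\widetilde f_k(x)\ge0$ on $S_{k1}$ for every $k$. This convex problem is feasible at the truth. Put $\widetilde b_k=b_{\widetilde f_k}$.
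\item \textbf{Transferring step.} Compute
\[
\widehat b=\sum_{k=0}^m\frac{n_k\omega_k}N\Big[\Pi\widetilde b_k+\frac1{\bar n_k}\sum_{(u,z,y)\in S_{k2}}\big\{\sgn(z-\widetilde b_k(u))-y\big\}\,\Pi(\cdot,u)\Big].
\]
\item \textbf{Debiasing step.} Return the rule $\sgn(z-\widehat b(u)-\Delta(u))$, $\Delta\in\mathcal D$, with the fewest errors on $S_{03}$.
\end{enumerate}

\begin{remark}
The Bayes boundary of the pooled sample is a pointwise weighted median of the $b_k$, which in general has corners. The transferring step estimates a weighted mean instead, and so keeps the smoothness. The pilots $\widetilde b_k$ serve only to reduce its variance.
\end{remark}

\section{Theoretical Guarantees}\label{theory}
\subsection{Optimal convergence rates}
Put
\[
\Psi=\underbrace{\eps_*}_{\text{transferring error}}+\underbrace{\min\{\psi_\tau(n_0),\eps_0\}}_{\text{debiasing error}}.
\]

\begin{theorem}[\textbf{Upper bound}]\label{upper}
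The classifier $\widehat g$ of Section~\ref{alg} satisfies $\sup_{\Theta_h}E\,\cE(\widehat g)\lesssim\Psi$.
\end{theorem}

\begin{theorem}[\textbf{Minimax lower bound}]\label{lower}
For all $m\ge1$, $n_0,\dots,n_m\ge3$ and $0<h\le1$, the following hold.
\begin{enumerate}
\item[(i)] $\M\gtrsim\Psi$, and hence $\M\asymp\Psi$.
\item[(ii)] There is a subset of $\Theta_h$ on which the source distributions are fixed and all contrasts equal one fixed constant, and over which the minimax risk is $\gtrsim\min\{\psi_{\sigma-1}(n_0),\eps_0\}$.
\end{enumerate}
\end{theorem}

The reason for (ii) is geometric. Subtracting a constant $\zeta$ from $f_1$ moves its boundary by about $\zeta/\partial_zf_1$. The source labels reveal where $f_1$ vanishes but not its slope there, and the slope has one derivative less than $f_1$. The next theorem shows that the loss disappears once the source function itself is revealed.

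\begin{theorem}[\textbf{Known source functions}]\label{oracle}
$\M^{\rm or}\asymp\min\{\psi_\nu(n_0),\eps_0\}$.
\end{theorem}

\subsection{Comparison with regression}
The classification counterpart of \eqref{reg} would be
\begin{equation}\label{naive}
(\nA+n_0)^{-\frac\sigma{\sigma+p}}+\min\{\psi_\nu(n_0),\eps_0\}.
\end{equation}
Its debiasing term is correct for all $h$ and $n_0$ if and only if $t\le s-1$. In the notation of \eqref{reg}, this condition reads $r\ge\frac12+\frac\alpha d$. It always fails in the basic case $r=1/2$, where the functions are simply assumed to lie in $\cH_K$. In that case the oracle improves on $\eps_0$ as soon as $h\to0$, whereas unlimited source data improve on it only if $h=o(n_0^{-1/(\sigma+p)})$.

The transferring term of \eqref{naive} can also be too small. By \eqref{eff}, an observation from source $k$ counts fully only if that source is large enough to learn its own contrast to accuracy $\eps$. The discount involves $\nu$ rather than $\tau$, because the unknown slope is nearly the same in all tasks and is paid for only once.

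\begin{corollary}[\textbf{Sources of equal size}]\label{equal}
If $n_1=\dots=n_m=n$, then
\[
\M\asymp\min\Big\{\eps_0,\ \ \nA^{-\frac\sigma{\sigma+p}}+\Big(\frac{\psi_\nu(n)}{\nA}\Big)^{\frac\sigma{2\sigma+p}}+\psi_\tau(n_0)\Big\}.
\]
\end{corollary}

\begin{remark}
Take $d=2$ and $s=t=5/2$, which is the Mat\'ern-$3/2$ kernel with $r=1/2$, and let $\nA\asymp n_0^{5/4}$. The rates are as follows.
\begin{center}\upshape
\begin{tabular}{lcccc}
\hline
& target only & formula \eqref{naive} & $\M$, one source & $\M$, sources of size $n\le n_0^{2/3}$\\
\hline
$h=n_0^{-1/3}$ & $n_0^{-2/3}$ & $n_0^{-7/9}$ & $n_0^{-2/3}$ & $n_0^{-2/3}$\\
$h=n_0^{-2/3}$ & $n_0^{-2/3}$ & $n_0^{-5/6}$ & $n_0^{-5/6}$ & $n_0^{-23/30}$\\
\hline
\end{tabular}
\end{center}
The first row isolates the loss of a derivative, and the second isolates the discount.
\end{remark}

The loss of a derivative does not depend on noiseless labels or a known design. Fix $B_0\ge1$ and $0\le\gamma_0<1/2$. In the \emph{noisy model}, the common marginal has an unknown density in $[1/B_0,B_0]$ with respect to $\rho$. Each label is flipped independently with an unknown probability, which may depend on $x$ and $k$ and is at most $\gamma_0$.

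\begin{corollary}[\textbf{One source with label noise}]\label{noise}
In the noisy model with $m=1$, the minimax excess misclassification risk is of order
\[
(n_0+n_1)^{-\frac\sigma{\sigma+p}}+\min\{\psi_\tau(n_0),\eps_0\},
\]
with constants that also depend on $B_0$ and $\gamma_0$.
\end{corollary}

\section{Conclusion}\label{concl}
Closeness in RKHS norm can be worth polynomially less in classification than the regression theory suggests, and Theorems~\ref{upper}--\ref{oracle} give the exact order of the difference. The lower bounds apply to all algorithms and to every model that contains ours. The matching procedure uses $h,s,t,R$ and ends with an exhaustive search, so we do not claim that a hinge-loss SVM attains the rate. The exact rate for many sources with noisy labels also remains open.

\bigskip
\begin{center}\Large\bf Supplemental Material\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}

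\section{Auxiliary Lemmas}
We use the following standard facts \citep{lm,rs}. Sobolev spaces on smooth bounded domains form an interpolation scale. Restriction to $\{z=0\}$ is bounded from $H^q$ to $H^{q-1/2}(\T^p)$ for $q>1/2$. Since $s-1>d/2$,
\[
\|vw\|_{H^q}\le C\|v\|_{H^{s-1}}\|w\|_{H^q}\qquad(0\le q\le s-1),
\]
and $1/v$ is bounded in $H^{s-1}$ when $v\ge1/2$ is bounded in $H^{s-1}$.

\begin{lemma}\label{geom}
For $f,f'\in\cF$, we have $\|b_f\|_{H^\sigma}\le C_0$, $\|b_f-b_{f'}\|_{H^\tau}\le C_0\|f-f'\|_K$, and
\begin{equation}\label{pt}
|b_f(u)-b_{f'}(u)|\le2\,|(f-f')(u,b_{f'}(u))|.
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{pt} follows from $\partial_zf\ge1/2$.

The map $\Phi(u,z)=(u,f(u,z))$ is a $C^1$ diffeomorphism of $\cX$ onto a set containing $Y=\T^p\times(-\frac14,\frac14)$. Let $Tw=w\circ\Phi^{-1}|_Y$. By change of variables, $T:H^q(\cX)\to H^q(Y)$ is bounded uniformly in $f$ for $q=0,1$, and hence for $0\le q\le1$. Moreover, $\nabla Tw=T(A\nabla w)$, where $A=(D\Phi)^{-\top}$ has entries $0$, $1$, $1/\partial_zf$ and $-\partial_{u_i}f/\partial_zf$. These are bounded in $H^{s-1}$. So if $1<q\le s$ and $T$ is bounded on $H^{q-1}$, then
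\[
\|Tw\|_{H^q}\lesssim\|Tw\|_2+\|T(A\nabla w)\|_{H^{q-1}}\lesssim\|w\|_{H^q}.
\]
By induction, $T$ is bounded for all $0\le q\le s$. Taking the trace gives
\begin{equation}\label{trace}
\|w(\cdot,b_f(\cdot))\|_{H^{q-1/2}}\lesssim\|w\|_{H^q}\qquad(d/2<q\le s).
\end{equation}
The choice $w=z$, $q=s$ bounds $\|b_f\|_{H^\sigma}$.

Next let $f_\theta=f'+\theta(f-f')\in\cF$ for $\theta\in[0,1]$. Implicit differentiation gives $\partial_\theta b_{f_\theta}(u)=-w_\theta(u,b_{f_\theta}(u))$, where $w_\theta=(f-f')/\partial_zf_\theta$. For $q=\min\{t,s-1\}=\tau+\frac12$ we have $\|w_\theta\|_{H^q}\lesssim\|f-f'\|_K$. Apply \eqref{trace} to $f_\theta$ and integrate over $\theta$.
\end{proof}

The next lemma adapts the entropy bound of \citet{bs} to a thin band.

\begin{lemma}\label{band}
Let $q>d/2$ and $0<a\le1$. Let $\beta=b_f$ for some $f\in\cF$, and $U=\{x\in\cX:|z-\beta(u)|\le(1+2\kappa)a\}$. The unit ball of $H^q(\cX)$ can be partitioned into at most $\exp(C_qa^{-p})$ classes, each of diameter at most $C_qa^{q-1/2}$ in the sup-norm on $U$.
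\end{lemma}
\begin{proof}
Enlarging $a$ by at most a factor of two, assume $a=2^{-J}$. Put $\gamma=q-d/2$. Extend a member $w$ of the ball boundedly to $\T^p\times\mathbb R$, and expand it in sufficiently smooth compactly supported wavelets, normalized in sup-norm. At level $j\ge0$ the supports have diameter $O(2^{-j})$ and bounded overlap, and the squared coefficients sum to at most $C2^{-2\gamma j}$. At most $M_j=C2^{jp}\max\{1,2^{j-J}\}$ of the supports meet $U$.

Round the coefficients of those wavelets towards zero, to multiples of $\ell_j=a^{q-1/2}2^{-\gamma|j-J|/2}$. Two functions with the same rounded coefficients differ on $U$ by at most $C\sum_j\ell_j\le Ca^{q-1/2}$.

It remains to count the outcomes. The multiples at level $j$ form an integer vector. Its $\ell_1$-norm is at most its squared $\ell_2$-norm, and so at most
\[
V_j=C2^{-2\gamma j}/\ell_j^2=Ca^{-p}\,2^{2\gamma(J-j)+\gamma|j-J|}.
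\]
For integers $M$ and $V$, at most $2^{\min\{M,V\}}\binom{M+V}M$ vectors of $\mathbb Z^M$ have $\ell_1$-norm at most $V$. The logarithm of this number is at most $x\log\{2e(1+x'/x)\}$ whenever $\min\{M,V\}\le x$ and $\max\{M,V\}\le x'$. With $i=|j-J|$, we may take $x=Ca^{-p}2^{-\min\{p,\gamma\}i}$ and $x'=Ca^{-p}2^{Ci}$. Level $j$ thus contributes at most $Ca^{-p}(1+i)2^{-\min\{p,\gamma\}i}$, and the sum over $j$ is $O(a^{-p})$.
\end{proof}

\begin{lemma}\label{scale}
If $\psi_\tau(n_0)\le\eps\le\eps_0$ and $a=\eps^{1/\sigma}$, then $ha^\nu\le ha^\tau\le\eps$ and $h\le a$.
\end{lemma}
\begin{proof}
Let $\bar a=a_\tau(n_0)$. Either $\bar a=1$, or \eqref{bal} gives $\bar a^{-p}=n_0\psi_\tau(n_0)\le n_0\eps\le\eps^{-p/\sigma}=a^{-p}$. In both cases $a\le\bar a$, so $ha^\tau\le\psi_\tau(n_0)\le\eps=a^\sigma$. Now use $\tau\le\nu$ and $\sigma-\tau\ge1$.
\end{proof}

The last lemma is the usual bound for selection from a finite class. It holds in the noisy model, and hence in the original one.

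\begin{lemma}\label{erm}
Let $\widehat g$ make the fewest errors on $n$ target observations among the members of a fixed finite family $\mathcal G$. Then $E\,\cE(\widehat g)\lesssim\min_{\mathcal G}\cE(g)+n^{-1}\log|\mathcal G|$.
\end{lemma}
\begin{proof}
Let $Z_g$ be the number of errors of $g$ minus that of $\sgn f_0$. Choose $\lambda>0$ with $(1-\gamma_0)e^{-\lambda}+\gamma_0e^\lambda<1$. Only points where the two rules disagree contribute to $Z_g$. Hence $EZ_g\le Cn\cE(g)$, and $Ee^{-\lambda Z_g}\le e^{-c_0n\cE(g)}$ for some $c_0>0$. Jensen's inequality gives $E\max_g\{c_0n\cE(g)-\lambda Z_g\}\le\log|\mathcal G|$. Finally, $EZ_{\widehat g}\le\min_gEZ_g$.
\end{proof}

\section{Proof of Theorem~\ref{upper}}
By Lemma~\ref{erm}, selection from $\mathcal B_{n_0}$ has risk $O(\eps_0)$. This settles the case $\psi_\tau(n_0)>\eps_0$. In the other case Lemma~\ref{scale} applies, and $\eps\ge\eps_*$ gives
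\begin{equation}\label{budget}
a^{-p}\le\eps N.
\end{equation}

\paragraph{Step 1: partitions.}
A bounded, uniformly Lipschitz family on $\T^p$ splits into at most $\exp(Ca^{-p})$ groups of sup-diameter at most $a$ \citep{kolm}. Group the members of $\cF$ in this way according to their boundaries. In each group choose one boundary, form its band $U$, and refine the group by Lemma~\ref{band} with $q=s$. This partitions $\cF$ into at most $\exp(Ca^{-p})$ cells $G$. Members of one cell differ by at most $C\eps$ on its band.

Let $\mathcal V_G$ be the set of boundaries of functions $f-\delta\in\cF$ with $f\in G$ and $\|\delta\|_K\le h$. By \eqref{pt} and $h\le a$, their graphs lie in $U$. A second use of \eqref{pt} gives
\begin{equation}\label{diam}
\|b_{f-\delta}-b_{f'-\delta'}\|_\infty\le C\eps+2\sup_U|\delta-\delta'|.
\end{equation}
We claim that for each $k$, the set $\mathcal V_G$ has a partition $\mathcal Q_{Gk}$ into classes of sup-diameter at most $C_1\eta_k$, with
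\begin{equation}\label{count}
\log|\mathcal Q_{Gk}|\le Cn_k\eta_k.
\end{equation}
If $\eta_k\ge h$, one class suffices by \eqref{diam}. Otherwise $n_kh>1$. Put $a'=(\eta_k/h)^{1/\nu}<1$. Then $a'\ge a_\nu(n_k)$, and $a'\ge a$ by Lemma~\ref{scale}. Apply Lemma~\ref{band} to $\delta/h$, with $q=t$ and scale $a'$. By \eqref{diam} the resulting classes have diameter $O(\eta_k)$. By \eqref{bal}, $(a')^{-p}\le n_k\psi_\nu(n_k)\le n_k\eta_k$, which proves \eqref{count}.

\paragraph{Step 2: the pilots.}
For $Q\in\mathcal Q_{Gk}$, fix $\beta\in Q$ and let
\[
W_{kQ}=\{b_k(u)<z<\beta(u)-C_1\eta_k\}\cup\{\beta(u)+C_1\eta_k<z<b_k(u)\}.
\]
Every $b\in Q$ satisfies $\|b-b_k\|_1\le2\rho(W_{kQ})+2C_1\eta_k$. If $\widetilde b_k\in Q$, then the constraints of the separating step force $S_{k1}$ to miss $W_{kQ}$. Define
\[
Z_{Gk}=\sum_{Q\in\mathcal Q_{Gk}}e^{\bar n_k\rho(W_{kQ})}\,\mathbf 1\{S_{k1}\text{ misses }W_{kQ}\}.
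\]
For fixed $G$, these variables are independent over $k$, and $EZ_{Gk}\le|\mathcal Q_{Gk}|$.

Take the cell containing $\widetilde f_0$, and let $\widetilde Q_k$ be its class containing $\widetilde b_k$. Since $\omega_k\le1$, the map $x\mapsto x^{\omega_k^2}$ is concave. Therefore
\[
E\exp\Big\{\sum_k\omega_k^2\bar n_k\rho(W_{k\widetilde Q_k})\Big\}
\le\sum_G\prod_kEZ_{Gk}^{\omega_k^2}
\le\sum_G\prod_k|\mathcal Q_{Gk}|^{\omega_k^2}\le e^{C\eps N}.
\]
The last inequality uses \eqref{budget}, \eqref{count} and $\sum_k\omega_k^2n_k\eta_k=\eps N$. Jensen's inequality now yields
\begin{equation}\label{pilot}
E\sum_k\omega_k^2n_k\|\widetilde b_k-b_k\|_1\lesssim\eps N.
\end{equation}

\paragraph{Step 3: transferring.}
Let $\bar b=N^{-1}\sum_kn_k\omega_kb_k$. Condition on the pilots and consider a point of $S_{k2}$. Given $u$, the residual $\sgn(z-\widetilde b_k(u))-y$ has mean $b_k(u)-\widetilde b_k(u)$ and second moment $2|b_k(u)-\widetilde b_k(u)|$. So $\widehat b$ has conditional mean $\Pi\bar b$. Since $\|\Pi(\cdot,u)\|_2^2\le Ca^{-p}$, conditional independence, \eqref{pilot} and \eqref{budget} give
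\[
E\|\widehat b-\Pi\bar b\|_2^2\lesssim\frac{a^{-p}}{N^2}\,E\sum_k\omega_k^2n_k\|\widetilde b_k-b_k\|_1\lesssim\frac{a^{-p}\eps}N\le\eps^2.
\]
By Lemma~\ref{geom}, $\|\bar b-\Pi\bar b\|_2\lesssim a^\sigma=\eps$. Hence $E\|\widehat b-\bar b\|_1\lesssim\eps$.

\paragraph{Step 4: debiasing.}
Lemma~\ref{geom} gives $\|b_0-\bar b\|_{H^\tau}\le C_0h$. So one candidate in the debiasing step has error at most $\|\widehat b-\bar b\|_1+C\psi_\tau(n_0)$. Lemma~\ref{erm}, applied conditionally on $\widehat b$, gives $E\,\cE(\widehat g)\lesssim\eps+\psi_\tau(n_0)\lesssim\Psi$. \qed

\section{Information in a Small Source}
Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-\frac12,\frac12]$ and $\{\chi>0\}=(-1,1)$. Let $I\subset\T^p$ be a cube of side $\ell\le1/4$ and centre $u^I$, and let $2I$ be the open concentric cube of side $2\ell$. On $2I$ define
\[
\phi_I(u)=\prod_{i=1}^p\chi\Big(\frac{u_i-u_i^I}\ell\Big),\qquad \lambda_I(u)=\frac{u_1-u_1^I}\ell,
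\]
and set both to zero elsewhere. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

The next lemma shows that a random displacement of height $B$ hides a smaller displacement $\mu$. The random displacement includes a tilt. Without it, two points at nearly equal heights would put an extra logarithm into the bound.

\begin{lemma}\label{info}
Let $B>0$, and let $\beta,\mu$ be functions on $\T^p$ with $|\beta|+3B\le1$ and $0\le\mu\le B\mathbf 1_I$. Suppose $nB\ell^p\le1$. Draw one $\xi$ uniformly from the unit disc of $\mathbb R^2$, and label $n$ independent uniform points by the boundary
\[
\beta+\theta\mu+B\phi_I\cdot(\xi_1+\xi_2\lambda_I).
\]
Let $P_\theta$ be the law of the labelled sample, with $\xi$ unobserved. Then $\mathsf H^2(P_0,P_1)\le Cn\|\mu\|_2^2/B$.
\end{lemma}
\begin{proof}
Write $(u^i,z^i)$ for the sample points. Call a point \emph{active} if $u^i\in2I$ and $|z^i-\beta(u^i)|\le3B$, and let $D$ be the number of active points. The other labels do not depend on $\xi$ or on $\theta\in[0,1]$. The label of an active point records on which side of the line $\xi_1+\lambda_i\xi_2=e_i$ the vector $\xi$ lies, where
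\[
\lambda_i=\lambda_I(u^i),\qquad e_i=\frac{z^i-\beta(u^i)-\theta\mu(u^i)}{B\phi_I(u^i)}.
\]
Almost surely no two of these lines are parallel.

Given the points, the probability $\mathsf p_y$ of a label pattern $y$ is the area of a convex piece of the disc, divided by $\pi$. It is a $C^1$ function of $(e_i)$, because its partial derivatives are proportional to side lengths, which vary continuously. Since $\phi_I=1$ on $I$, we have $\partial_\theta e_i=-\mu(u^i)/B$. With sums taken over $\mathsf p_y>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{fisher}
\mathsf H^2(P_0,P_1)\le\int_0^1E\sum_y\frac{(\partial_\theta\mathsf p_y)^2}{\mathsf p_y}\,d\theta
\le\int_0^1E\Big[D\sum_{i\text{ active}}\frac{\mu(u^i)^2}{B^2}J_i\Big]d\theta,
\end{equation}
where $J_i=\sum_y(\partial_{e_i}\mathsf p_y)^2/\mathsf p_y$. For the first inequality, differentiate $\sqrt{\mathsf p_y+\iota}$ and let $\iota\downarrow0$, noting that $\partial_\theta\mathsf p_y=0$ wherever $\mathsf p_y=0$.

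Fix $\theta$, $i$, $u^i\in I$ and all the other points. We integrate $J_i$ over $e_i$. The other $D-1$ lines cut the disc into at most $D^2$ convex cells. Use the area-preserving coordinates $(e,\xi_2)$, where $e=\xi_1+\lambda_i\xi_2$. Let a cell project onto $[e_-,e_+]$, an interval of length at most $3$, and let $L(e)$ be the length of its section at $e$. The cell contributes to $J_i$ only if $e=e_i\in(e_-,e_+)$. Since $L$ is concave, its contribution is then
\[
\frac{L(e)^2}\pi\Big(\frac1{\int_{e_-}^eL}+\frac1{\int_e^{e_+}L}\Big)\le\frac{L(e)}{e-e_-}+\frac{L(e)}{e_+-e}.
\]
No side of the cell is parallel to the sections, so $L(e_\pm)=0$. As graphs over $e$, the two arcs bounding the disc are uniformly $\frac12$-H\"older, and line $j$ has slope $-1/(\lambda_j-\lambda_i)$. Put $\Lambda=1+\sum_{j\ne i}|\lambda_j-\lambda_i|^{-1}$, the sum being over active points. Then
\[
L(e)\le\min\big\{2,\ 2\Lambda|e-e_\pm|+C|e-e_\pm|^{1/2}\big\}\le C\Lambda^{1/2}|e-e_\pm|^{1/2}.
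\]
It follows that
\[
\int J_i\,de_i\le CD^2\Big(1+\sum_{j\ne i}|\lambda_j-\lambda_i|^{-1/2}\Big).
\]
Given which points are active, the $\lambda_j$ with $j\ne i$ are uniform on $(-1,1)$, so each summand has bounded mean. Also $D-1$ is binomial with mean at most $3nB(2\ell)^p\le C$, so $ED^4\le C$. Since $dz^i=B\,de_i$, each index $i$ contributes at most $CB\int\mu^2/B^2$ to \eqref{fisher}. Sum over the $n$ indices.
\end{proof}

\section{Proofs of Theorems~\ref{lower} and~\ref{oracle}}
\subsection{The hypercube}
For $0<a\le1$, let $\ell(a)$ be the power of two in $(a/8,a/4]$. Divide $\T^p$ into dyadic cubes $I_1,\dots,I_M$ of side $\ell(a)$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$ with $0\le\varphi\le1$, and let $\varphi_j$ be its copy rescaled to $I_j$, with the same height. For $v\in\{0,1\}^M$ put $\varphi_v=\sum_jv_j\varphi_j$.

Suppose a smooth $w$ is supported in $\{|z|\le a\}$ and its derivatives of each order $i\ge0$ are $O(Ba^{-i})$. Then, for each fixed $q\ge0$,
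\begin{equation}\label{bump}
\|w\|_{H^q}\lesssim Ba^{1/2-q}.
\end{equation}
This is immediate for integer $q$ and follows for other $q$ by interpolation.

We use the argument of \citet{assouad} in the following form. Suppose that for each $v$ we have a prior on $\Theta_h$, with data law $P_v$, such that:
\begin{itemize}
\item the target boundary on $I_j$ is determined by $v_j$, and its two versions differ pointwise by at least $\eps'\varphi_j$;
\item $P_v$ and $P_{v'}$ are within $1/2$ in total variation whenever $v$ and $v'$ are neighbours.
\end{itemize}
Then the minimax risk is $\gtrsim\eps'$. Indeed, the two versions give opposite labels on the region between them, so the two errors of any classifier on that region add up to its mass. Averaged over $v$, the expected error there is at least a quarter of that mass. The regions are disjoint, and their total mass is at least $\frac12\eps'\int\varphi$.

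Below, $c>0$ is a sufficiently small constant, and the constants $C$ do not depend on it.

\subsection{The debiasing error}\label{deb}
For $q\in\{\nu,\sigma-1\}$, put $\eps=\min\{\psi_q(n_0),\eps_0\}$ and $a=\min\{1,(n_0\eps)^{-1/p}\}$. The definitions give
\begin{equation}\label{three}
\eps\le a^\sigma,\qquad\eps\le ha^q,\qquad n_0\eps a^p\le1.
\end{equation}

\paragraph{The case $q=\nu$.}
Take $f_1=\dots=f_m=z$ and $f_0=z-c\eps\varphi_v(u)\chi(z/a)$. By \eqref{bump} and \eqref{three}, $\|f_0-z\|_{H^s}\le Cc$ and $\|f_0-z\|_K\le Cch$, so the tuple lies in $\Theta_h$. Since $c\eps\le a/2$, the target boundary is $c\eps\varphi_v$. Neighbouring $v$ give the same data unless a target point falls between the two boundaries. This has probability at most $cn_0\eps a^p\le c$. The source functions do not depend on $v$, so
\begin{equation}\label{lbor}
\M\ge\M^{\rm or}\gtrsim\min\{\psi_\nu(n_0),\eps_0\}.
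\end{equation}

\paragraph{The case $q=\sigma-1$.}
Put $\zeta=c\eps a^{1-\sigma}$. By \eqref{three}, $\zeta\le c\min\{a,h\}$. Take
\[
f_1=\dots=f_m=z\big\{1+ca^{\sigma-1}\varphi_v(u)\chi(z/a)\big\},\qquad f_0=f_1-\zeta.
\]
Here $f_1-z=ca^\sigma\varphi_v(u)\,(z/a)\chi(z/a)$, so $\|f_1-z\|_{H^s}\le Cc$ by \eqref{bump}. The contrast is the constant $-\zeta$, and the tuple lies in $\Theta_h$. Every source label equals $\sgn z$, whatever $v$ is. Since $\zeta\le a/2$, the target boundary is
\[
b_0=\frac\zeta{1+ca^{\sigma-1}\varphi_v}.
\]
Changing $v_j$ moves it by an amount between $\frac12c^2\eps\varphi_j$ and $c^2\eps\varphi_j$. Neighbouring data laws are therefore within $c^2n_0\eps a^p\le c^2$ in total variation. This proves Theorem~\ref{lower}(ii).

Since $\psi_\tau=\max\{\psi_\nu,\psi_{\sigma-1}\}$, the two cases together give $\M\gtrsim\min\{\psi_\tau(n_0),\eps_0\}$.

\subsection{The transferring error}
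It remains to prove $\M\gtrsim\eps_*$. By Section~\ref{deb} and $\eps_*\le\eps_0$, we may assume $\psi_\tau(n_0)\le\eps_*$. Put $\eps=\eps_*$ and $a=\eps^{1/\sigma}$. Then Lemma~\ref{scale} applies, and $\eps a^pN(\eps)=1$. Take
\[
f_0=z-c^2\eps\varphi_v(u)\chi(z/a).
\]
As before, $\|f_0-z\|_{H^s}\le Cc^2$ and $b_0=c^2\eps\varphi_v$.

Abbreviate $\psi^{(k)}=\psi_\nu(n_k)$ and $a^{(k)}=a_\nu(n_k)$. Call source $k$ \emph{small} if $\psi^{(k)}>\eps$. For every other source set $f_k=f_0$. For a small source, $h(a^{(k)})^\nu>\eps\ge ha^\nu$, so $a^{(k)}>a$. Lemma~\ref{scale} then gives
\begin{equation}\label{small}
\psi^{(k)}\le h\le a,\qquad \psi^{(k)}(a^{(k)})^{-\sigma}\le h(a^{(k)})^{\tau-\sigma}\le ha^{\tau-\sigma}\le1.
\end{equation}
Let $I$ range over the dyadic cubes of side $\ell(a^{(k)})$. Draw vectors $\xi^{kI}$ uniformly from the unit disc, independently over $k$ and $I$, and set
\[
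\Delta_k=c\psi^{(k)}\sum_I\phi_I\cdot(\xi_1^{kI}+\xi_2^{kI}\lambda_I),\qquad f_k=f_0-\Delta_k(u)\chi(z/a^{(k)}).
\]
The cubes $2I$ have bounded overlap. By \eqref{bump} and \eqref{small}, $\|f_k-f_0\|_K\le Cch$ and $\|f_k-f_0\|_{H^s}\le Cc$. So the prior is supported on $\Theta_h$. Also $|b_0+\Delta_k|\le Cca\le a/2$, and both cutoffs equal one on $\{|z|\le a/2\}$. Hence $b_k=b_0+\Delta_k$.

Let $v$ and $v'$ differ only in coordinate $j$. For the target and for each source that is not small, the squared Hellinger distance between the two sample laws is at most twice their total variation distance. It is therefore at most $Cc^2n_k\eps a^p$.

For a small source, $I_j$ lies in one cube $I$ of side $\ell(a^{(k)})$. By joint convexity of $\mathsf H^2$, we may condition on all $\xi^{kI'}$ with $I'\ne I$. Apply Lemma~\ref{info} with $B=c\psi^{(k)}$ and $\mu=c^2\eps\varphi_j$, and with $\beta$ the rest of the boundary. Its hypotheses hold because $\eps<\psi^{(k)}$, $|\beta|+3B\le Cc$, and $n_k\psi^{(k)}(a^{(k)})^p\le1$ by \eqref{bal}. The squared Hellinger distance is thus at most $Cc^3n_ka^p\eps^2/\psi^{(k)}$.

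Given $v$, the samples of different tasks are independent, and $\mathsf H^2$ is subadditive over products. Hence
\[
\mathsf H^2(P_v,P_{v'})\le Cc^2\eps a^pN(\eps)=Cc^2.
\]
Total variation is at most $\mathsf H$, so the hypercube argument gives $\M\gtrsim\eps_*$. This completes the proof of Theorem~\ref{lower}. \qed

\subsection{The oracle}
The lower bound in Theorem~\ref{oracle} is \eqref{lbor}. Since the risk $O(\eps_0)$ is always attainable, it suffices to attain $O(\psi_\nu(n_0))$. If $n_0h\le1$, the rule $\sgn f_1$ has error $O(h)$ by \eqref{pt}.

Otherwise let $a=a_\nu(n_0)$. Split $\{f\in\cF:\|f-f_1\|_K\le h\}$ into at most $\exp(Ca^{-p})$ groups whose boundaries are within $a$ of each other. Refine each group by applying Lemma~\ref{band} to $(f-f_1)/h$, with $q=t$. By \eqref{pt}, the boundaries in one class are within $Cha^\nu$ of each other. Select among one representative per class. Lemma~\ref{erm} and \eqref{bal} bound the risk by $C(ha^\nu+a^{-p}/n_0)\lesssim\psi_\nu(n_0)$. \qed

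\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{equal}]
Here $N(\eps)\asymp\max\big\{n_0,\min\{\nA,\nA\eps/\psi_\nu(n)\}\big\}$. Solving $\eps^{1+p/\sigma}N(\eps)=1$ gives
\[
\eps_*\asymp\min\Big\{\eps_0,\ \max\big\{\nA^{-\frac\sigma{\sigma+p}},\ (\psi_\nu(n)/\nA)^{\frac\sigma{2\sigma+p}}\big\}\Big\}.
\]
Substitute this in $\Psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{noise}]
The excess risk is within constant factors of $\cE$. The lower bound follows from Theorem~\ref{lower}, because the noisy model contains the original one and $N(\eps)\le n_0+n_1$.

For the upper bound, select $\widehat b\in\mathcal B_{n_1}$ on the source sample. Lemma~\ref{erm}, applied to the source, gives $E\|\widehat b-b_1\|_1\lesssim n_1^{-\sigma/(\sigma+p)}$. Since $\|b_0-b_1\|_{H^\tau}\le C_0h$, the debiasing step then has risk $O(n_1^{-\sigma/(\sigma+p)}+\psi_\tau(n_0))$. If this exceeds $\eps_0$, select from $\mathcal B_{n_0}$ on the target sample instead.
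\end{proof}

\end{document}
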